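# Even Time Steps, Steering, and the Range of Volatility in the Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep in the efficient phase of the Minority Game, crowds form only at the "odd" time steps. The "even" time steps are decided by narrow margins, and the strategy-ranking theory treats them as coin tosses. We ask how far the variance $\sigma^2$ can be moved by a small group of agents who decide these steps. We consider $N$ agents with two strategies each and $P=2^m$ real histories, in the limit $m\to\infty$ with $N\gg P^2$. We prove that, for almost all allocations of strategies, a group of $K$ agents with $\sqrt{NP}\ll K\ll N/\sqrt P$ can give $\sigma^2/N^2$ any value from $1/(8\pi P)$ to $\ln P\,\ln\ln P/(8\pi P)$, and no other value, up to factors $1+o(1)$. The same bounds hold for the unsteered game. The upper one follows from an entropy inequality, valid at all times, which confines the largest crowds to times near multiples of $2P$. A group that always takes the same action attains the minimum from one initial history, and half of the maximum from another.

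## I. Introduction

In a competing population, a few individuals may matter a great deal if they act when the others are evenly divided. The Minority Game (MG) of Challet and Zhang [1] allows this effect to be measured. When the number of agents $N$ is large compared with the number of histories $P=2^m$, the game has two kinds of time steps [2]. If the current history has occurred an odd number of times, a crowd backs the action that won on the last occasion, and loses. If it has occurred an even number of times, the population is almost evenly split.

Chan, Hui and Johnson [3], building on the strategy-ranking theory (SRT) of Refs. [4,5], used this picture to calculate the variance of the attendance. The size of a crowd is fixed by the number $\kappa$ of histories that have occurred an odd number of times. Taking the even steps to be random and $\kappa$ to be binomial, they obtained a formula which behaves as $\sigma^2/N^2\sim1/(4\pi P)$. Acosta *et al.* [6] proved that the crowd always loses when every pair of strategies is present. They recovered $1/(4\pi P)$ for random histories, and about $\ln P/(8\pi P)$ for periodically supplied histories (see also [7]). Simulations with real histories fall between these two values [7,8]. Real histories perform a walk on the de Bruijn graph [9], which is attracted to Eulerian circuits in deterministic versions of the game [10,11]. Control by pinning some of the agents has been studied in a different minority model [12].

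The even steps contribute almost nothing to $\sigma^2$ directly. However, they select the next history, and so they govern $\kappa$. How much of the variance, then, is in the hands of whoever decides them? To our knowledge this question has not been considered. We find both ends of the attainable range, with sharp constants, for large $m$ and $N\gg P^2$. The lower end is half of the SRT value. The upper end exceeds even the value for periodic histories, by the unbounded factor $\ln\ln P$.

## II. Model: The Minority Game with steering agents

An odd number $N$ of agents repeatedly choose 0 or 1, and the minority action wins. The history $\mu(t)\in\{0,1\}^m$ lists the last $m$ winning actions, starting from $\mu(0)=o$. Let $x_\mu(t)$ be the number of times that 1 has won after the history $\mu$ in the first $t$ steps, minus the number of times that 0 has. We call $(\mu(t),x(t))$ the *state*. A strategy is a vector $R\in\{\pm1\}^P$, where $+1$ stands for action 1, and its virtual points are $R\cdot x(t)$.

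There are $N-K$ *regular* agents. Each draws two strategies independently and uniformly, follows the one with more points, and tosses a fair coin at each tie. The other $K$ agents are *steering* agents, who may use any rule. If they play like the rest, we have the standard MG. With $A(t)$ the fraction of agents choosing 1, $\sigma^2/N^2$ denotes the long-time average of $(A(t)-\frac12)^2$. Statements about it refer to every limit point of the averages.

A time step is *even* or *odd* according to the parity of $x_{\mu(t)}(t)$. A sequence of winning actions is an *admissible run* if $x(t)\in\{-1,0,1\}^P$ for all $t$. Thus either action may win at an even step, while an odd step reverses the previous outcome for the same history. In such a run $\kappa(t)=\sum_\mu|x_\mu(t)|$.

The side peaks of the distribution of $A$ lie at $\frac12\pm c_\kappa$ [3], where $c_\kappa=\frac12\binom{2\kappa}{\kappa}4^{-\kappa}$. The function $g(\kappa)=c_\kappa^2$ is decreasing, and Wallis' inequalities give

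$$\frac1{4\pi(\kappa+1)}\le g(\kappa)\le\frac1{4\pi\kappa}\qquad(\kappa\ge1).\tag{1}$$

The *crowd variance* of an admissible run is

$$V=\lim_{T\to\infty}\frac1T\sum_{\substack{t<T\\ \text{step }t\text{ odd}}}g(\kappa(t)).\tag{2}$$

For given $m$ and $o$, let $V_-$ be the infimum of the lower limit in Eq. (2) over admissible runs, and $V_+$ the supremum of the upper limit.

We write $n=m+1$, $M=2^n=2P$ and $\lg=\log_2$. The number of ones in a word $w$ is $|w|$. Asymptotic notation refers to $m\to\infty$, and $a\ll b$ means $a/b\to0$.

## III. Analytical results: The range of the variance

We state the results here and derive them in Secs. IV–VII. Let $\|t\|$ be the distance from $t$ to the nearest multiple of $M$, and put

$$J(b)=\frac bn\lg\frac Mb,\qquad J(0)=0 .$$

**Theorem 1.** *For every $m$, every admissible run satisfies, at every time $t$,*

$$\kappa(t)\ge J\big(\min\{\|t\|,M/4\}\big)-n-2.\tag{3}$$

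Large crowds require small $\kappa$. They can therefore form only near multiples of $2P$, and this clock never drifts.

**Theorem 2.** *Uniformly in the initial history,*

$$V_-\sim\frac1{8\pi P},\qquad V_+\sim\frac{\ln P\,\ln\ln P}{8\pi P}.\tag{4}$$

**Theorem 3.** *Consider the admissible run in which 0 wins at every even step. If $o=0^m$, then $V\sim V_-$. If $o=1^m$, then $V\sim V_+/2$.*

The last theorem transfers these results to the game itself.

**Theorem 4.** *Suppose that $\sqrt{NP}\ll K\ll N/\sqrt P$. There are numbers $\epsilon_m\to0$ such that, with probability tending to 1 over the strategies of the regular agents, the following hold for every initial history.*

*(a) However the steering agents act, the run is admissible, and almost surely $(1-\epsilon_m)V_-\le\sigma^2/N^2\le(1+\epsilon_m)V_+$.*

*(b) For every $V\in[V_-,V_+]$, the steering agents have a rule, using only the public record of winning actions, under which $|\sigma^2/N^2-V|\le\epsilon_mV$ almost surely.*

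*(c) If $o=0^m$ or $1^m$ and the steering agents always choose 1, the same estimate holds with the corresponding $V$ of Theorem 3.*

A suitable $K$ exists whenever $N\gg P^2$. In that regime, part (a) and Eq. (3) apply in particular to the standard MG.

The dependence on the initial history is already visible for small memory. For $m=3$, the two runs of Theorem 3 give $V\approx0.0070$ and $V\approx0.0132$, while Eq. (9) of Ref. [3] gives $0.0092$.

## IV. Bounds for all runs: An entropy argument

The de Bruijn graph has the histories as vertices and the words of length $n$ as edges. An edge runs from its first $m$ letters (its tail) to its last $m$ letters (its head). A run is a walk on this graph. For a function $F$ on the edges, define

$$\operatorname{div}F(\mu)=F(\mu0)+F(\mu1)-F(0\mu)-F(1\mu),\qquad \partial F=\sum_\mu|F(\mu1)-F(\mu0)|.$$

We identify a set of edges with its indicator function. The quantity $\partial F$ is subadditive and at most $\|F\|_1$. A function invariant under cyclic rotation of words has zero divergence. If $f(w)$ counts the traversals of $w$ in the first $t$ steps of an admissible run, then $\operatorname{div}f=\delta_o-\delta_{\mu(t)}$ and $\partial f=\kappa(t)$.

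The following lemma adapts the well-known entropy proof of Harper's edge-isoperimetric inequality for the cube [13].

**Lemma 1.** *Let $F$ take nonnegative integer values, with sum $b\ge1$ and support of size $s$. Suppose that $|F(\mu1)-F(\mu0)|\le1$ for all $\mu$, and that $\operatorname{div}F=\delta_\alpha-\delta_\beta$ for some vertices $\alpha,\beta$, possibly equal. Then*

$$\partial F\ge\frac bn\lg\frac Ms-\lg(3b).$$

*Proof.* Choose a random word $X_1\dots X_n$ with law $F/b$, and measure entropy in bits. The binary entropy of $p\le\frac12$ is at least $2p$. Hence a vertex with outgoing values $\{k,k\}$ or $\{k,k+1\}$ contributes at least $2k/b$ to $H(X_n\mid X_1\dots X_{n-1})$. This conditional entropy is therefore at least $1-\partial F/b$.

Let $h_j=H(X_{n-j+1}\dots X_n)$ and $h_j'=H(X_{n-j}\dots X_{n-1})$. Conditioning on fewer letters cannot lower entropy, so $h_{j+1}-h'_j\ge1-\partial F/b$ for $0\le j<n$. Summing gives

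$$n(1-\partial F/b)\le h_n+\sum_{j=1}^{n-1}(h_j-h_j').$$

Here $h_n\le\lg s$. For $j<n$, the quantities $h_j$ and $h_j'$ are the entropies of the last $j$ letters of the head and of the tail. By the divergence condition, the two vectors of counts differ by moving at most one unit. The increments of $z\lg z$ on $\{0,\dots,b\}$ lie in $[0,\lg(3b)]$, so $h_j-h_j'\le\lg(3b)/b$. The lemma follows. ∎

*Proof of Theorem 1.* Let $k$ be an integer median of $f$, and set $F^+=(f-k)_+$ and $F^-=(k-f)_+$. Each has support of size at most $M/2$. Each differs by at most 1 on the two edges leaving a vertex, and $\partial F^\pm\le\kappa(t)$.

For integers $z,z'$ we have $(z-k)_++(z'-k)_+\ge(z+z'-2k)_+$, with equality if $|z-z'|\le1$. Apply the equality to the edges leaving a vertex and the inequality to the edges entering it. Since $\operatorname{div}f\le\delta_o$, we obtain $\operatorname{div}F^+\le\delta_o$. This divergence is integer valued and sums to zero, so it equals $\delta_o-\delta_\alpha$ for some $\alpha$. Then $F^-=F^+-f+k$ has divergence $\delta_{\mu(t)}-\delta_\alpha$.

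We may assume $\|t\|\ge1$. The sums $b^\pm$ of $F^\pm$ satisfy $t=kM+b^+-b^-$, so the larger one, $b$, is at least $\|t\|$. Lemma 1 gives

$$\kappa(t)\ge\frac bn\max\Big\{1,\lg\frac Mb\Big\}-\lg(3b).$$

The right side increases for $b\ge M$, so it suffices to treat $b\le M$, where $\lg(3b)\le n+2$. On $[1,M/4]$ the first term equals $J(b)$ and is increasing. For $b\ge M/4$ it is at least $J(M/4)=M/2n$. ∎

We now deduce the outer bounds in Eq. (4). Odd steps lower $\kappa$ by one and even steps raise it by one. The numbers of moves $j\to j-1$ and $j-1\to j$ differ by at most one. With $\hat\kappa(t)=\max\{\kappa(t),\kappa(t+1)\}\ge1$, it follows that

$$V=\tfrac12\langle g(\hat\kappa)\rangle_t,\tag{5}$$

where the brackets denote a time average. The same holds for upper and lower limits. Since $\hat\kappa\le P$,

$$V_-\ge\tfrac12g(P)\sim\frac1{8\pi P}.\tag{6}$$

Next we sum $1/\hat\kappa$ over $M$ consecutive times, using Eq. (3). The times with $\|t\|\le4(n+2)$ or $\|t\|\ge M/4$ contribute $O(n)$. At the other times put $b=\|t\|$. Note that $J(b)\ge b/2$ for $b\le\sqrt M$, and $J(b)\ge2b/n$ throughout. For large $n$ we thus have $J(b)\ge2(n+2)$ and

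$$\frac1{\hat\kappa}\le\frac1{J(b)}+\frac{2(n+2)}{J(b)^2},$$

where the last terms sum to $O(1)$. The substitution $y=\lg(M/b)$ gives

$$\sum_{1\le b\le M/4}\frac1{J(b)}=n\ln2\int_2^n\frac{dy}y+O(1)=\Lambda+O(n),\qquad\Lambda:=n\ln2\,\ln n.\tag{7}$$

Each $b$ occurs twice, once on each side of a multiple of $M$. By Eqs. (1) and (5), each side contributes at most $(\Lambda+O(n))/(16\pi P)$ to $V$. Hence

$$V_+\le\frac{\Lambda+O(n)}{8\pi P}\sim\frac{\ln P\,\ln\ln P}{8\pi P}.\tag{8}$$

## V. Steering to the smallest variance

Our constructions use the classical last-exit argument for Eulerian trails [14].

**Lemma 2.** *Let $F$ take positive integer values, with $\operatorname{div}F=\delta_\alpha-\delta_\beta$. Give each vertex $\mu$ a list of $F(\mu0)$ zeros and $F(\mu1)$ ones. Suppose that following the last entries of the lists leads from every vertex to $\beta$. Then the walk from $\alpha$ which reads each list in order uses all the entries and ends at $\beta$.*

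*Proof.* When the walk is at $\mu$, the unused part of $F$ has divergence $\delta_\mu-\delta_\beta$. The walk can therefore get stuck only at $\beta$, and the unused part then has zero divergence. If a vertex has an unused entry, its last entry is unused. The vertex to which that entry leads then has an unused entry too. Continuing, we find an unused entry at $\beta$, a contradiction. ∎

Call a state *reachable* if it occurs in an admissible run from $o$. Take such a state, with edge counts $f$, and let $k$ be large. Lemma 2 has three consequences.

**(i)** The initial state $(o,0)$ can be reached again. Use $F=k-f$. Each list consists of the forced letter, if $x_\mu\neq0$, followed by pairs 01 or 10. Order the last pairs so that their final letters lead to $o$.

**(ii)** If $o=1^m$, the rule "0 wins at even steps" leads to $(1^m,0)$. Use the same $F$, with every pair equal to 01.

**(iii)** If $o=0^m$, the same rule leads to the state with history $0^m$ and all $x_\mu=-1$. Use $F(w)=k-|w|-f(w)$. The lists have the form in (ii), followed by one further 0.

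From $(1^m,0)$ the rule reads the list 01 at every vertex. By Lemma 2 with $F=1$, it traces an Eulerian circuit $\mathcal L$ of length $M$ and returns to the same state. This is Martin's greedy construction [15], and (ii) and (iii) are instances of the locking of an Eulerian walker onto a circuit [16].

Along $\mathcal L$ every $x_\mu$ is $0$ or $-1$. Its value of $\kappa$, written $\kappa_{\mathcal L}(t)$, is thus the excess of zeros among the first $t$ outcomes. Apart from end effects, each outcome belongs to $n$ edges of the walk, and these edges are distinct. Therefore

$$\kappa_{\mathcal L}(t)\le\frac1n\sum_w\big|n-2|w|\big|+O(n)=O(P/\sqrt n).\tag{9}$$

Cooper and Heitsch [17] found the true order of the maximum excess, $P\ln n/n$.

From the state in (iii), the rule reads 10 at every vertex and traces $\mathcal L$ with 0 and 1 exchanged. Now $x_\mu=-1$ except between the two departures from $\mu$. Hence $\kappa=P-\kappa_{\mathcal L}\sim P$ at all times, and Eq. (5) gives $V\sim1/(8\pi P)$. Together with Eq. (6), this proves the first half of Theorem 3.

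For a general initial history we may assume, by symmetry, that $|o|\ge m/2$. Let $\gamma$ be the simple path from $o$ to $1^m$ obtained by appending ones. Let $\Gamma$ consist of all rotations of the words $\mu0$, where $\mu$ is the tail of an edge of $\gamma$. There are at most $n^2$ such words, each with at least $m/2$ ones. Put

$$d(w)=\min_{v\in\Gamma}\#\{i:v_i=1,\ w_i=0\},\qquad \phi(w)=\min\big\{d(w),\,(\lceil0.55n\rceil-|w|)_+\big\},$$

with $d=\infty$ if $\Gamma$ is empty. The function $\phi$ is rotation invariant, and changing a 0 to a 1 lowers it by 0 or 1. At the tails of the edges of $\gamma$ we have $\phi(\mu0)=\phi(\mu1)=0$.

Thus $F=n+1-\phi+1_\gamma$ is positive, has divergence $\delta_o-\delta_{1^m}$, and satisfies $x^0_\mu:=F(\mu1)-F(\mu0)\in\{0,1\}$. Lemma 2, with lists $(01)^j$ or $(01)^j1$, gives an admissible run to $(1^m,x^0)$.

By Hoeffding's inequality, all but $o(P)$ histories satisfy $0.49n\le|\mu|\le0.51n$ and $d(\mu0)\ge n/5$. For these histories $x^0_\mu=1$. Now repeat $\mathcal L$ forever. It adds $0$ or $-1$ to each $x^0_\mu$, so the run stays admissible, and $\kappa\sim P$ by Eq. (9). This proves the formula for $V_-$ in Theorem 2.

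## VI. Steering to the largest variance

We show that $\mathcal L$ nearly saturates Eq. (3) just after each multiple of $M$, but not just before it. We then rearrange $\mathcal L$ so that it does both.

### A. The greedy circuit

A *necklace* is a word of length $n$ that is lexicographically least among its rotations. List the necklaces as $w_1<w_2<\cdots$, and let $\lambda_i$ be the shortest word of which $w_i$ is a power. We use the theorem of Fredricksen and Maiorana [18] (see also [17]): *the sequence of outcomes along $\mathcal L$ is $\lambda_1\lambda_2\cdots$.*

Let $\Omega_i$ be the set of rotations of $w_1,\dots,w_i$. Its size $t_i$ equals the length of $\lambda_1\cdots\lambda_i$. Facts like the following are standard in the study of this sequence [18,19].

**Lemma 3.** *The word $\lambda_i\lambda_{i+1}\cdots$, padded with ones at the end, begins with $w_i$. The set of the first $t_i$ edges of $\mathcal L$ differs from $\Omega_i$ in $O(n)$ words.*

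*Proof.* If $u01^j$ is a necklace, so is $u1^{j+1}$. To see this, we may suppose $u$ nonempty, so that it begins with 0. Rotations starting in the final ones are then larger. Any other nontrivial rotation begins with $u'1$, where $u'$ is a proper suffix of $u$. It is larger because $u'0$ is already at least the prefix of $u$ of the same length.

For $w_k\ne1^n$, write $\lambda_k=p01^j$ and $w_k=\lambda_k^q$. The word $w_{k+1}$ lies between $w_k$ and the necklace $\lambda_k^{q-1}p1^{j+1}$, so it begins with $\lambda_k^{q-1}p$. Thus $\lambda_kw_{k+1}$ begins with $w_kp$. Downward induction gives the first claim.

Consider an edge whose first letter lies in $\lambda_k$, with $k<i$. If it starts at or before the last 0 of $\lambda_k$, it is a subword of $w_kp$ and hence a rotation of $w_k$. Otherwise it equals $1^lp'$, with $p'$ a prefix of $w_{k+1}$. Its rotation $p'1^l$ is less than $w_i$ unless $p'$ is a prefix of $w_i$, which leaves at most $n$ exceptional words. At most $n$ of the first $t_i$ edges start in the initial history or in $\lambda_i$. So at most $2n$ of these edges lie outside $\Omega_i$, and the two sets have the same size. ∎

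An *arc* is a segment of consecutive edges of $\mathcal L$, not wrapping around its end. By Lemma 3, every arc differs from some $\Omega_{i'}\setminus\Omega_i$ in $O(n)$ words.

*Stage* $r$ is the part of $\mathcal L$ produced by the necklaces that begin with exactly $r$ zeros. The stages occur in decreasing order of $r$. Put

$$r_0=\lceil2\lg n\rceil,\qquad r_1=\lfloor n/2\rfloor,\qquad D_r=2^{n-r-2}.$$

For $r_0\le r\le r_1$, the necklaces of stage $r$ belong to the set $W_r$ of the $D_r$ words $0^r1v1$. Such a word is an aperiodic necklace whenever $v$ does not contain $0^r$. There are at most $n2^{-r}D_r\le D_r/n$ exceptions, so stage $r$ has length $(n+O(1))D_r$. The stages $r\ge r_1$ have total length $O(nD_{r_1})$.

**Lemma 4.** *Let $r_0\le r\le r_1$. An arc $E$ of length $\ell$ which lies in stage $r$, apart from $O(n)$ edges, satisfies $\partial E\le r\ell/n+O(D_r)$.*

*Proof.* Up to $O(n)$ words, $E$ consists of the rotations of the necklaces in a lexicographic interval $I\subseteq W_r$. Let $I_j$ be obtained by rotating the words of $I$ so that letter $j$ comes last. Then $\|1_E-\sum_{j=1}^n1_{I_j}\|_1=O(D_r)$. In particular, $n\,\#I=\ell+O(D_r)$.

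Now $\partial I_j$ counts the words of $I$ that leave $I$ when letter $j$ is flipped. For each of the $r+2$ fixed letters this number is $\#I$. For the letter of $v$ with place value $2^l$ it is at most $2^{l+1}$, because $I$ is an interval. Hence $\partial E\le(r+2)\#I+O(D_r)$, which gives the claim. ∎

**Lemma 5.** *Suppose a list of distinct edges begins with $O(nD_{r_1})$ arbitrary edges, followed by one group for each $r=r_1-1,\dots,r_0+1$ in turn. Suppose group $r$ consists of at most three arcs as in Lemma 4, read in either direction, of total length between $nD_r/5$ and $2nD_r$. Let $E_b$ be the set of the first $b$ edges. Then, for every fixed $C\ge1$,*

$$\sum_{M2^{-n/4}\le b\le M/n^2}\frac1{\partial E_b+Cn^3}\ge(1-o(1))\Lambda .$$

*Proof.* Put $y=\lg(M/b)\in[2\lg n,\,n/4]$. For large $n$, edge $b$ lies in a group $r\le n/3$ with $b=\Theta(nD_r)$. Thus $r=y+\lg n+O(1)$.

Apply Lemma 4 to the arcs making up $E_b$. Since $\sum_{r'\ge r}(r'-r+1)D_{r'}=O(D_r)$ and $nD_{r_1}+n^3=O(D_r)$, we get

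$$\partial E_b+Cn^3\le\frac{rb}n+O(D_r)\le\frac bn\,(y+2\lg n).$$

The sum is therefore at least

$$n\ln2\int_{2\lg n}^{n/4}\frac{dy}{y+2\lg n}-O(1)=\Lambda-O(n\ln\ln n).\qquad∎$$

The circuit $\mathcal L$ satisfies these hypotheses, with $\kappa_{\mathcal L}(b)=\partial E_b$. By Eqs. (1), (5) and (7), its first half contributes $(1+o(1))\Lambda/(16\pi P)$ to $V$.

We next show that $\sum1/\hat\kappa=o(\Lambda)$ over its second half. Write $t=M-b$ and $y=\lg(M/b)$. By the calculation leading to Eq. (7), the times with $y\notin[2,n/\ln n]$ contribute $O(n\ln\ln n)$. It suffices to prove that $\kappa_{\mathcal L}(t)/J(b)\to\infty$ uniformly at the other times.

Choose $i$ with $|t-t_i|\le n$. Let $G$ be the complement of $\Omega_i$, and let $r$ be the stage of $w_i$. Then $\#G=b+O(n)$ and $\kappa_{\mathcal L}(t)=\partial G+O(n)$.

No word of $G$ contains $0^{r+1}$, so $\#G/M\le(1-2^{-r-1})^{\lfloor n/(r+1)\rfloor}$. Since $y\le n/\ln n$, this forces $r\to\infty$ uniformly. On the other hand, $G$ contains every word with no cyclic run of $r$ zeros. Increasing events are positively correlated (Harris' inequality), so

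$$\#G/M\ge(1-2^{-r})^n\ge2^{-2n2^{-r}}.$$

Since $\#G/M\le2^{-y/2}$, we obtain $y\le4n2^{-r}$. In particular, $r\le\lg(2n)$.

Take $\lfloor n/2r\rfloor$ disjoint blocks of $2r$ consecutive positions. Call a block *marked* if it contains a word $10^j10^{r-j}$, with $r/2\le j\le r$, starting at one of its first $\lfloor r/2\rfloor$ positions. These possibilities are mutually exclusive, since a later start would fall inside the run $0^j$. For large $r$ there are at least $r^2/5$ of them, each of probability $2^{-r-2}$. In a uniform random word, the number of marked blocks is thus binomial with mean

$$\theta\ge c\,nr2^{-r}\ge c\,ry/4,$$

where $c>0$ is an absolute constant. By Chernoff's bound, it is below $\theta/2$ with probability at most $e^{-\theta/8}$. For large $r$ this is less than $\#G/2M$. So at least half of the words of $G$ have $\theta/2$ or more marked blocks.

Flipping the second 1 of the pattern in a marked block creates $0^{r+1}$ and takes the word out of $G$. By rotation invariance, $n\,\partial G$ counts all single-letter flips that leave $G$. Hence $\partial G\ge\theta\,\#G/4n$, which is at least a constant times $rJ(b)$, as required. We conclude that

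$$V(\mathcal L)\sim\frac\Lambda{16\pi P}.\tag{10}$$

### B. A circuit with large crowds at both ends

Put $v_r=1^{m-r}0^r$ and $u_r=101^{m-r-2}0^r$. For $r\le m$, the $r$th edge $e_r$ of $\mathcal L$ runs from $v_{r-1}$ to $v_r$. For $r_0\le r\le r_1$, consider the aperiodic necklaces

$$0^{r+1}1^{m-r}<0^r101^{m-r-1}<0^r1101^{m-r-2}<0^r1^{m-r+1}.$$

The first ends stage $r+1$ and the last ends stage $r$. The other two lie one half and three quarters of the way through $W_r$. By Lemma 3, the first three are followed by $r$ zeros and the last by $r-1$ zeros.

Within $n$ steps after these four words, $\mathcal L$ therefore visits $v_r$, $u_{r-1}$, $u_r$ and $v_{r-1}$, respectively. These visits define arcs

$$Q_r^1:v_r\to u_{r-1},\qquad Q^2_r:u_{r-1}\to u_r,\qquad Q^3_r:u_r\to v_{r-1},$$

with lengths asymptotic to $nD_r/2$, $nD_r/4$ and $nD_r/4$. We can write

$$\mathcal L=Q_{\rm beg}\;e_{r_0}\cdots e_{r_1}\;Q_{\rm in}\;(Q^1_{r_1}Q^2_{r_1}Q^3_{r_1})\cdots(Q^1_{r_0}Q^2_{r_0}Q^3_{r_0})\;Q_{\rm end}.$$

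Here $Q_{\rm in}$ is a closed walk at $v_{r_1}$ of length $O(nD_{r_1})$, and $Q_{\rm end}Q_{\rm beg}$ is a closed walk at $v_{r_0-1}$.

Let $U_r=Q_r^3\,e_r\,Q_r^1$, a walk from $u_r$ to $u_{r-1}$. Insert $Q_{\rm in}$ after $e_{r_1}$ in $U_{r_1}$, and insert $Q_{\rm end}Q_{\rm beg}$ before $e_{r_0}$ in $U_{r_0}$. Then

$$\mathcal C=U_{r_1}U_{r_1-1}\cdots U_{r_0}\;Q^2_{r_0}Q^2_{r_0+1}\cdots Q^2_{r_1}$$

is an Eulerian circuit based at $u_{r_1}$. Started with $x=0$, it is admissible. Its value of $\kappa$ at time $b$ is $\partial$ of its first $b$ edges, and at time $M-b$ it is $\partial$ of its last $b$ edges. Lemma 5 applies to $\mathcal C$ read forwards and read backwards.

It remains to start from an arbitrary history $o$. Leave each vertex by its last exit in $\mathcal C$, until $u_{r_1}$ is reached. These exits occur at increasing times of $\mathcal C$, so the path is simple and does reach $u_{r_1}$. Then repeat $\mathcal C$ forever. At a vertex left by the path, the contribution of $\mathcal C$ to $x_\mu$ is always zero or opposite to that of the path. The run is thus admissible, and the path changes $\kappa$ by at most its own length.

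This length is $O(n^3)$. Indeed, $\mathcal C$ is made of $O(n)$ arcs of $\mathcal L$, and the path meets each arc $E$ in a block of consecutive edges. Suppose that $1\mu$ and $\mu0$ are consecutive in this block. Then $\mu1\notin E$, because $\mu1$ comes after $\mu0$ in $\mathcal L$, whereas $\mu0$ is a last exit in $\mathcal C$. So $E$ contains $1\mu$ but not its rotation $\mu1$. By Lemma 3 this happens for only $O(n)$ vertices $\mu$.

Within the block, the number of ones in the current edge therefore falls $O(n)$ times, and so it also rises $O(n)$ times. At all other steps the edge is merely rotated. This cannot happen $n$ times in a row, since the edges are distinct. Each block thus has length $O(n^2)$, as needed.

Two applications of Lemma 5, with Eqs. (1) and (5), now give $V\ge(1-o(1))\Lambda/(8\pi P)$. Together with Eq. (8), this completes the proof of Theorem 2. Equation (10) then completes the proof of Theorem 3. ∎

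## VII. Finite populations

We now prove Theorem 4. There are $S=P\,3^P$ states with $x\in\{-1,0,1\}^P$. Fix one of them. For a regular agent, let $\tau=1$ if her strategies are tied and disagree at $\mu$, and let $\tau=0$ otherwise. Let $a=\pm1$ be her action when $\tau=0$, and put $a=0$ when $\tau=1$. In terms of her strategies $R,R'$ and $\xi=(R-R')/2$,

$$a=\tfrac12(R_\mu+R'_\mu)+\xi_\mu\operatorname{sgn}(\xi\cdot x).$$

The means are calculated as in Refs. [3,6]. If $x_\mu=0$, symmetry gives $\mathbb Ea=0$. Otherwise, $Z=\sum_{\nu\ne\mu}\xi_\nu x_\nu$ is half a sum of $2\kappa-2$ independent signs, and

$$\mathbb E(x_\mu a)=\tfrac12\big[\Pr(Z=0)+\Pr(Z=1)\big]=2c_\kappa,\qquad\mathbb E(x_\mu a-\tau)=\tfrac12\Pr(Z=0)=c_{\kappa-1}.\tag{11}$$

Put $\eta=\exp(-K^2/8N)$. Since $K^2\gg NP$, we have $\eta S^C\to0$ for every fixed $C$. By Hoeffding's inequality, with probability at least $1-4S\eta$, the sums of $a$ and of $\tau$ over the regular agents are within $K/2$ of their means in all $S$ states. Fix such an allocation of strategies.

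*(a)* At an odd step, suppose that every undecided agent and every steering agent opposes the crowd. By Eq. (11), the crowd still has a majority of at least $(N-K)c_P-2K$. This is positive because $K\ll N/\sqrt P$. By induction, the run is admissible.

Let $C_t$ be the sum of the actions of the undecided regular agents at step $t$. Then

$$\Big|A(t)-\tfrac12-c_{\kappa(t)}\,x_{\mu(t)}(t)\Big|\le\frac{2K}N+\frac{|C_t|}{2N}.$$

The conditional mean of $C_t^2$ is at most $N$. By the strong law for bounded martingale differences, its upper time average is almost surely at most $N$. The triangle inequality for root mean squares now shows that $\sigma/N$ differs from the square root of the average in Eq. (2) by at most $2K/N+1/(2\sqrt N)=o(P^{-1/2})$ in the long-time limit. Since $V_-$ is of order $1/P$, this proves (a).

*(b)* The reachable states and admissible steps form a directed graph with at most $S$ vertices. It is strongly connected, by (i) of Sec. V. Every walk decomposes into cycles and one simple path, so $V_-$ and $V_+$ are attained on cycles of length at most $S$. Repeating these two cycles suitable numbers of times and joining them gives a closed walk of length $O(SP^2)$ with crowd variance $V+O(P^{-2})$.

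The steering agents aim to reach this closed walk by a shortest path and then follow it. At each even step they all take the action that they want to lose. This fails only if the coins oppose them by at least $K/2$, which has conditional probability at most $\eta$. After a failure the state is still reachable, and they begin again.

Divide time into blocks of length $S^3$. A block without failures has average crowd variance $V+O(P^{-2})$. Given the past, a block contains a failure with probability at most $S^3\eta=o(P^{-2})$. The strong law again shows that the average in Eq. (2) is almost surely $V+O(P^{-2})$. The estimate in the proof of (a) gives (b).

*(c)* In the absence of failures, 0 wins at every even step. By (ii) and (iii) of Sec. V, this deterministic rule leads from every reachable state to the cycle of Theorem 3, necessarily within $S$ steps. The argument with blocks applies unchanged. ∎

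## VIII. Summary

We have determined how much of the variance of the MG is controlled by its even time steps, for two strategies per agent, large $m$ and $N\gg4^m$. A vanishing fraction of the agents, knowing only the public record, can halve the SRT variance or multiply it by $\frac12\ln P\,\ln\ln P$. Asymptotically they can go no further in either direction. The lower limit is reached when almost every history has occurred an odd number of times. The upper limit is set by an isoperimetric inequality on the de Bruijn graph. Under a small constant bias, the initial history alone can change the long-time variance by a factor of order $m\ln m$.

We have not located the unsteered game within this range, and we have treated the constant bias only for the two constant initial histories. It would also be interesting to know which of the results survive for $P\ll N\lesssim P^2$, where our proof that the crowd loses at every odd step no longer applies.

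## References

[1] D. Challet and Y.-C. Zhang, Physica A **246**, 407 (1997).

[2] R. Savit, R. Manuca and R. Riolo, Phys. Rev. Lett. **82**, 2203 (1999).

[3] K. P. Chan, P. M. Hui and N. F. Johnson, *Decision making, strategy dynamics, and crowd formation in agent-based models of competing populations*, arXiv:cond-mat/0505581.

[4] R. D'hulst and G. J. Rodgers, *Strategy selection in the minority game*, Physica A **278**, 579 (2000).

[5] T. S. Lo *et al.*, *Theory of networked minority games based on strategy pattern dynamics*, arXiv:cond-mat/0406391.

[6] G. Acosta, I. Caridi, S. Guala and J. Marenco, *The full strategy minority game*, arXiv:1101.5828.

[7] C.-H. Hung and S.-S. Liaw, *Effective memory of the minority game*, arXiv:physics/0607206.

[8] K. H. Ho, W. C. Man, F. K. Chow and H. F. Chau, Phys. Rev. E **71**, 066120 (2005).

[9] D. Challet and M. Marsili, Phys. Rev. E **62**, 1862 (2000).

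[10] P. Jefferies, M. L. Hart and N. F. Johnson, *Deterministic dynamics in the minority game*, arXiv:cond-mat/0103259.

[11] G. Acosta, I. Caridi, S. Guala and J. Marenco, *The quasi-periodicity of the minority game revisited*, Physica A **392** (2013).

[12] J.-Q. Zhang *et al.*, *Controlling herding in minority game systems*, arXiv:1511.01189.

[13] L. H. Harper, J. Soc. Indust. Appl. Math. **12**, 131 (1964).

[14] T. van Aardenne-Ehrenfest and N. G. de Bruijn, Simon Stevin **28**, 203 (1951).

[15] M. H. Martin, Bull. Amer. Math. Soc. **40**, 859 (1934).

[16] V. B. Priezzhev, D. Dhar, A. Dhar and S. Krishnamurthy, Phys. Rev. Lett. **77**, 5079 (1996).

[17] J. Cooper and C. Heitsch, *The discrepancy of the lex-least de Bruijn sequence*, arXiv:0903.3753.

[18] H. Fredricksen and J. Maiorana, Discrete Math. **23**, 207 (1978).

[19] T. Kociumaka, J. Radoszewski and W. Rytter, *Efficient ranking of Lyndon words and decoding lexicographically minimal de Bruijn sequence*, SIAM J. Discrete Math. **30** (2016).
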